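# QUASI-VARIATIONAL INEQUALITIES AND CONSTRAINED NASH EQUILIBRIA UNDER HEMICONTINUITY: THE EXACT CONDITION ON THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-variational inequalities (for short, QVI) are studied for operators which are quasimonotone and only hemicontinuous on a closed convex subset $U$ of a Banach space. The constraint map acts in a weakly compact convex subset of $U$, has nonempty closed convex values and a weakly closed set of fixed points, and is lower semicontinuous from the weak to the norm topology. It is proved that all such QVI are solvable if and only if $U$ is polyhedral at each of its non-extreme points. Thus existence holds on the whole space, on polyhedra, on strictly convex bodies and in the plane, but fails on a circular cylinder in $\mathbb R^3$. The same condition is necessary and sufficient for quasimonotone quasi-equilibrium problems under the usual convexity and semicontinuity assumptions and, if $U$ has nonempty relative interior, for QVI with monotone operators. For two or more players with nontrivial weakly compact convex strategy sets, the corresponding existence theorems for weighted QVI and for Pareto equilibria of weighted quasimonotone convex games hold exactly when all strategy sets are polytopes.

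## 1. INTRODUCTION

A variational inequality with a fixed weakly compact convex constraint set needs very little continuity. If the operator is monotone, then continuity along line segments, called hemicontinuity, gives a solution. Luc [14] extended this classical fact to densely pseudomonotone operators, and Aussel and Hadjisavvas [3] extended it to quasimonotone ones. A second classical line of work begins with the social equilibrium theorem of Debreu [8]. It lets the constraint set move continuously with the unknown, but asks for continuous data; see Chan and Pang [5]. Mosco [17] introduced the appropriate continuity of constraints in infinite dimensions. It is natural to ask whether one can have both a hemicontinuous operator and a continuously moving constraint set.

Ansari, Chan and Yang [1] studied hemicontinuous, densely pseudomonotone weighted quasi-variational inequalities in order to obtain constrained Pareto equilibria without continuity of the costs. They require lower sections of the constraint map to be open. This does not reach Debreu's constraints, because a map on a convex set with closed graph and all lower sections open is constant. Aussel and Cotrina [2] admit continuous constraints in finite dimensions, but use constraint sets with interior points and an additional sequential semicontinuity condition on the operator. Later results, such as those in [6], assume the semicontinuity of an auxiliary map built from both the constraints and the operator.

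In this paper we show that the answer depends only on the shape of the closed convex set $U$ on which the operator is defined. We work in a Banach space, with a class of constraint maps on weakly compact convex sets which includes the Mosco continuous ones (Definition 2.1). Every quasimonotone hemicontinuous problem with such constraints is solvable if and only if $U$ is polyhedral at each non-extreme point (Theorem 5.1).

The sufficiency part needs no boundedness of the operator, no interior points of the constraint sets and no condition linking the two. To our knowledge it is new already when $U$ is the whole Banach space. The necessity part shows that on every other domain the problem can fail with a constraint set which is a continuously translated segment. If $U$ has nonempty relative interior, it can fail with a monotone operator. For two or more players with nontrivial weakly compact convex strategy sets, the condition says that all these sets are polytopes (Theorem 5.2).

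The geometric condition has a predecessor for convex functions. Gale, Klee and Rockafellar [11] proved that convex functions on polytopes are upper semicontinuous, and Ernst [10] proved a pointwise converse in finite dimensions. Automatic continuity at interior points is known for monotone operators [13] and, in a suitable form, for pseudomonotone ones [12]. Our existence proof uses the local Minty solutions of [3]. It also uses the method of continuous selections for lower semicontinuous constraints with a closed set of fixed points; see Cubiotti [7].

Section 2 states the problems and the known theorems that we use. Section 3 relates them to games with vector costs. Section 4 proves existence. Section 5 constructs unsolvable problems on all remaining domains and gives the characterizations.

## 2. PRELIMINARIES AND FORMULATIONS

Throughout, $X$ is a real Banach space and $U\subseteq X$ is nonempty, closed and convex. Topological terms refer to the norm unless stated otherwise. We write $\operatorname{ri}U$ for the interior of $U$ in its closed affine hull, $\operatorname{co}$ for the convex hull, and $a_+=\max\{a,0\}$.

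Let $K\subseteq U$ be nonempty, convex and weakly compact. Given $A:K\to2^K$, $\psi:U\times U\to\mathbb R$ and $f:U\to X^*$, we consider the problems

$$\text{(QEP)}\quad\begin{cases}\text{Find }\bar x\in A(\bar x)\text{ such that}\\ \psi(\bar x,y)\ge0\quad\text{for all }y\in A(\bar x),\end{cases}$$

$$\text{(QVI)}\quad\begin{cases}\text{Find }\bar x\in A(\bar x)\text{ such that}\\ \langle f(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in A(\bar x).\end{cases}$$

Thus (QVI) is (QEP) for $\psi_f(x,y)=\langle f(x),y-x\rangle$.

Suppose that $X,U,K$ and $A(x)$ are products of $X_i,U_i,K_i$ and $A_i(x)$ over $i\in I=\{1,\dots,n\}$. Let $f_{ij}:U\to X_i^*$ for $j=1,\dots,\ell_i$, and let $W_i\in\mathbb R^{\ell_i}_+\setminus\{0\}$. The *weighted quasi-variational inequality problem* (WQVIP) of [1] is (QVI) for the operator

$$f_W(x)=\Big(\sum_{j}W_{ij}f_{ij}(x)\Big)_{i\in I}.$$

**Definition 2.1.** The map $A:K\to2^K$ is *regular* if

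(i) its values are nonempty, closed and convex;

(ii) $\{x\in K:A(x)\cap O\ne\emptyset\}$ is weakly open in $K$ for every open $O\subseteq X$;

(iii) $\operatorname{Fix}A=\{x\in K:x\in A(x)\}$ is weakly closed.

Conditions (ii) and (iii) hold if $A(x_k)$ converges to $A(x)$ in the sense of Mosco whenever $x_k\to x$ weakly. This follows from Theorem 2.1(b) below. In finite dimensions they hold for every continuous map with closed values.

**Definition 2.2.** For $z\in U$, let $T(z)=\bigcup_{t>0}t(U-z)$ be the cone of feasible directions; no closure is taken. The set $U$ is *polyhedral at $z$* if $T(z)$ is the sum of a closed linear subspace and a finitely generated convex cone. It has *property* (P) if it is polyhedral at each of its non-extreme points.

By Lemma 4.1 below, polyhedrality at $z$ means that near $z$ the set $U$ is cut out of a closed affine subspace by finitely many closed half-spaces. Every $U$ is polyhedral at the points of $\operatorname{ri}U$. The following sets have property (P): the whole space, finite intersections of closed half-spaces, strictly convex bodies, the unit ball of $c_0$, and all closed convex subsets of the plane. A circular cylinder or a circular cone in $\mathbb R^3$ does not.

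**Definition 2.3.** (i) [14] A subset $S^0$ of a convex set $S$ is *segment-dense* in $S$ if each $x\in S$ is a cluster point of $[x,x^0]\cap S^0$ for some $x^0\in S^0$.

(ii) A point $c$ of a set $S\subseteq U$ is *internal* to $S$ if, for each $w\in U$, we have $c+\delta(w-c)\in S$ for all small $\delta>0$. The set $S$ is *segment-open* if all its points are internal.

(iii) A real function on $U$ is *hemicontinuous* if it is continuous on every segment in $U$. An operator $f$ is hemicontinuous if $\langle f(\cdot),h\rangle$ is so for every $h\in X$.

Every finite lower semicontinuous convex function on $U$ is hemicontinuous.

**Definition 2.4.** The bifunction $\psi$ is

(i) *monotone* if $\psi(x,y)+\psi(y,x)\le0$ for all $x,y\in U$;

(ii) *densely pseudomonotone* [1] if $\psi(x,y)\ge0$ implies $\psi(y,x)\le0$ for all $x,y$ in some segment-dense subset $U^0$ of $U$;

(iii) *quasimonotone* if $\psi(x,y)>0$ implies $\psi(y,x)\le0$ for all $x,y\in U$.

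An operator $f$ has one of these properties if $\psi_f$ has it.

**Definition 2.5.** Put $P(x)=\{y\in U:\psi(y,x)>0\}$. A quasimonotone bifunction $\psi$ is *admissible* if, for every $x\in U$,

(H1) $\{y\in U:\psi(x,y)\le0\}$ is closed and convex;

(H2) if $\psi(x,y)<0$, then $x+t(y-x)\in P(x)$ for arbitrarily small $t>0$;

(H3) at least one of the sets $P(x)$ and $\{y\in U:\psi(x,y)<0\}$ is segment-open.

Condition (H2) is a form of the upper sign property of [4]. Recall that a quasiconvex function $g$ is *explicitly quasiconvex* if $g(y)<g(y')$ implies $g<g(y')$ on the open segment $(y,y')$. The next lemma shows that the bifunctions of [1, Theorem 4.1] are admissible.

**Lemma 2.1.** *Let $\psi$ vanish on the diagonal, be hemicontinuous in the first argument, and be lower semicontinuous and explicitly quasiconvex in the second. If $\psi$ is quasimonotone or densely pseudomonotone, then it is admissible.*

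*Proof.* Condition (H1) is clear, and $P(x)$ is segment-open by hemicontinuity. Let $\psi(x,y)<0$ and $x_t=x+t(y-x)$. For small $t>0$ we have $\psi(x_t,y)<0$. If also $\psi(x_t,x)\le0$, explicit quasiconvexity gives $\psi(x_t,x_t)<0$, which is false. This proves (H2).

Let $\psi$ be densely pseudomonotone, and suppose that $\psi(x,y)>0$ and $\psi(y,x)>0$. Both inequalities persist when either point moves slightly along a segment. Moving first $x$ and then $y$ into $U^0$ gives a contradiction. Hence $\psi$ is quasimonotone. ∎

The lemma applies to $\psi_f$ when $f$ is hemicontinuous and either quasimonotone or densely pseudomonotone. It also applies to $\psi(x,y)=\varphi(y)-\varphi(x)$ when $\varphi:U\to\mathbb R$ is convex and lower semicontinuous.

**Remark 2.1.** The second alternative in (H3) covers multivalued operators. Let $G$ be quasimonotone with nonempty convex weak\* compact values, and put $\psi(x,y)=\max_{\xi\in G(x)}\langle\xi,y-x\rangle$. Then (H1) and (H3) hold, and (H2) is the upper sign-continuity of $G$ used in [3, 12].

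Besides the Schauder–Tychonoff theorem and Baire's theorem, we use the following results.

**Theorem 2.1.** (a) (Michael [15]) *A lower semicontinuous map from a compact Hausdorff space into the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph.*

(b) (Eberlein–Šmulian; see [9, Chapter III]) *Each point in the weak closure of a relatively weakly compact subset of a Banach space is the weak limit of a sequence from that subset.*

(c) (Josefson–Nissenzweig; see [9, Chapter XII]) *The dual of an infinite-dimensional Banach space contains a weak\* null sequence of functionals of norm one.*

## 3. CONSTRAINED NASH EQUILIBRIUM PROBLEMS

In the product setting, write $x=(x^i,x_i)$, and let player $i$ have the vector cost $\Phi_i=(\phi_{i1},\dots,\phi_{i\ell_i}):U\to\mathbb R^{\ell_i}$. A *Pareto equilibrium* is a solution of

$$\text{(CNEP)}\quad\begin{cases}\text{Find }\bar x\in A(\bar x)\text{ such that, for each }i\in I,\\ \Phi_i(\bar x)-\Phi_i(\bar x^i,y_i)\notin\mathbb R_+^{\ell_i}\setminus\{0\}\quad\text{for all }y_i\in A_i(\bar x).\end{cases}$$

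With a weight vector $W$ we associate the Nikaidô–Isoda bifunction

$$\psi_W(x,y)=\sum_{i\in I}W_i\cdot\big(\Phi_i(x^i,y_i)-\Phi_i(x)\big).$$

**Definition 3.1.** The costs form a *weighted quasimonotone convex game* on $U$ if each $\phi_{ij}$ is hemicontinuous on $U$ and is convex and lower semicontinuous in $x_i$, and if $\psi_W$ is quasimonotone for some $W$ with all components positive.

For such a game $\psi_W$ is admissible by Lemma 2.1. The following reduction is the weighted sum method, as in [1, Section 3].

**Proposition 3.1.** *Let all components of $W$ be positive. Every solution of (QEP) for $\psi_W$ is a Pareto equilibrium. So is every solution of (WQVIP), if each $\phi_{ij}$ is convex in $x_i$ and $f_{ij}$ is its partial Gâteaux derivative in $x_i$.*

*Proof.* In the second case convexity gives $\psi_W(x,y)\ge\langle f_W(x),y-x\rangle$, so it suffices to treat the first. The choice $y=(\bar x^i,y_i)$ gives $W_i\cdot(\Phi_i(\bar x)-\Phi_i(\bar x^i,y_i))\le0$. But $W_i$ has positive inner product with every element of $\mathbb R^{\ell_i}_+\setminus\{0\}$. ∎

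**Remark 3.1.** The monotonicity in Definition 3.1 has to be assumed. Lemma 4.3 of [1] derives weighted monotonicity of the partial derivatives from convexity in each argument, but this fails for two players with the common cost $x_1x_2$ on $\mathbb R^2$.

## 4. EXISTENCE RESULTS

Polyhedrality enters through the following uniform boundedness principle.

**Lemma 4.1.** *Let $U$ be polyhedral at $z$. Let $G_1\subseteq G_2\subseteq\cdots$ be closed convex subsets of $U$ such that $z$ is internal to their union. Then some $G_N$ contains all points of $z+T(z)$ sufficiently close to $z$. In particular, $U$ coincides with $z+T(z)$ near $z$.*

*Proof.* Let $z=0$ and $T(0)=L+\operatorname{cone}\{d_1,\dots,d_r\}$, where $L$ is a closed subspace. Each vector of $T(0)$ has a positive multiple in some $G_N$. Hence $L$ is the union of the closed sets $k\,(L\cap G_N\cap(-G_N))$ over $k,N\in\mathbb N$. These sets are convex and symmetric. By Baire's theorem, some $G_N$ contains a ball of $L$ centered at $0$. After increasing $N$ and rescaling the $d_j$, we may assume that $G_N$ also contains every $d_j$.

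By Carathéodory's theorem, the image in $X/L$ of any $x\in T(0)$ is a nonnegative combination of a linearly independent subfamily of the images of the $d_j$. There are finitely many such subfamilies. So there is a constant $C$ such that every $x\in T(0)$ can be written as

$$x=w+\sum_j\alpha_jd_j,\qquad w\in L,\quad \alpha_j\ge0,\quad \|w\|+\sum_j\alpha_j\le C\|x\|.$$

For small $x$, this expresses $x$ as a convex combination of the points $2w,d_1,\dots,d_r,0$ of $G_N$. The last assertion is the case $G_N=U$. ∎

**Lemma 4.2.** *Let $\psi$ be admissible and $\psi(x,y)<0$. Then $x\ne y$, and some point of $[x,y]$ is internal to $\operatorname{co}P(x)$.*

*Proof.* Condition (H2) excludes $x=y$. Let $x=0$. By (H2) there is $t_0\in(0,1]$ with $t_0y\in P(0)$, and $ty\in\operatorname{co}P(0)$ for all $t\in(0,t_0]$. If $P(0)$ is segment-open, the point $t_0y$ will do.

Otherwise put $c=t_0y/2$ and let $w\in U$. By (H3) and (H2), there are $\varepsilon,\tau\in(0,1)$ such that $w'=\tau((1-\varepsilon)y+\varepsilon w)\in P(0)$. For small $\delta>0$ and $\beta=\delta/(\tau\varepsilon)$, we have

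$$c+\delta(w-c)=\beta w'+(1-\beta)\,t_\delta\, y,$$

where $t_\delta\to t_0/2$ as $\delta\to0$. This point lies in $\operatorname{co}P(0)$ for small $\delta$. ∎

The next lemma replaces the continuity of $\psi$.

**Lemma 4.3.** *Let $\psi$ be admissible and $x\in K$. Let $z$ be internal to $\operatorname{co}P(x)$, and let $U$ be polyhedral at $z$. Then there are a weak neighborhood $V$ of $x$ in $K$ and a neighborhood $O$ of $z$ in $U$ such that $\psi\le0$ on $V\times O$.*

*Proof.* Suppose not. Then $(x,0)$ lies in the weak closure of the set

$$\{(x',\|z'-z\|):x'\in K,\ z'\in U,\ \|z'-z\|\le1,\ \psi(x',z')>0\}\subseteq K\times[0,1].$$

By Theorem 2.1(b), there are $x_k\to x$ weakly and $z_k\to z$ in norm with $\psi(x_k,z_k)>0$. The sets

$$G_N=\{w\in U:\psi(x_k,w)\le0\text{ for all }k\ge N\}$$

are closed, convex and increasing.

Let $w\in P(x)$. By (H1), the set $\{x'\in U:\psi(w,x')\le0\}$ is weakly closed, and it does not contain $x$. So $\psi(w,x_k)>0$ for large $k$, and quasimonotonicity gives $\psi(x_k,w)\le0$ for these $k$. Thus the convex set $\bigcup_NG_N$ contains $\operatorname{co}P(x)$. By Lemma 4.1, some $G_N$ contains $z_k$ for all large $k$. This contradicts $\psi(x_k,z_k)>0$. ∎

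**Theorem 4.1.** *Let $\psi:U\times U\to\mathbb R$ be admissible, let $K\subseteq U$ be nonempty, convex and weakly compact, and let $A:K\to2^K$ be regular. Assume that*

(D) *for each $x\in\operatorname{Fix}A$, either $A(x)=\{x\}$, or the points of $A(x)$ at which $U$ is polyhedral are segment-dense in $A(x)$.*

*Then (QEP) has a solution. Condition* (D) *holds if $U$ has property* (P). *It also holds if $A(x)$ meets $\operatorname{ri}U$ for each $x\in\operatorname{Fix}A$.*

*Proof.* An open segment in $U$ consists of non-extreme points, and it lies in $\operatorname{ri}U$ if one of its end points does. This proves the last two assertions. Now assume (D), and suppose that (QEP) has no solution. We proceed in three steps.

(a) *For each $x\in\operatorname{Fix}A$ there is $z\in A(x)$ which is internal to $\operatorname{co}P(x)$ and at which $U$ is polyhedral.*

There is $y\in A(x)$ with $\psi(x,y)<0$. By Lemma 4.2, $A(x)\neq\{x\}$, and some $c\in A(x)$ is internal to $\operatorname{co}P(x)$. By (D), there are $w\in A(x)$ and arbitrarily small $\delta\ge0$ such that $U$ is polyhedral at $z=c+\delta(w-c)$. Take such a $\delta$ with $c'=c+2\delta(w-c)\in\operatorname{co}P(x)$. For $w'\in U$ we have

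$$z+\varepsilon(w'-z)=\frac{1-\varepsilon}2\,c'+\frac{1+\varepsilon}2\Big(c+\frac{2\varepsilon}{1+\varepsilon}(w'-c)\Big),$$

which lies in $\operatorname{co}P(x)$ for small $\varepsilon>0$. So $z$ is internal.

(b) *Construction of a selection.*

For $x\in\operatorname{Fix}A$, take $z$ as in (a). Theorem 2.1(a) gives a weak-to-norm continuous selection $s_x$ of $A$ with $s_x(x)=z$. By Lemma 4.3, $x$ has a weakly open neighborhood $V_x$ in $K$ such that

$$\psi(x',s_x(x''))\le0\quad\text{for all }x',x''\in V_x. \tag{4.1}$$

For $x\notin\operatorname{Fix}A$, let $s_x$ be any weak-to-norm continuous selection of $A$, and put $V_x=K\setminus\operatorname{Fix}A$.

Choose a finite subcover $V_{x_1},\dots,V_{x_m}$ of $K$ and a weakly continuous partition of unity $\beta_1,\dots,\beta_m$ subordinate to it. Then $s=\sum_k\beta_ks_{x_k}$ is a weakly continuous selection of $A$.

(c) *Conclusion.*

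By the Schauder–Tychonoff theorem, $s$ has a fixed point $\bar x$, and $\bar x\in\operatorname{Fix}A$. If $\beta_k(\bar x)>0$, then $\bar x\in V_{x_k}$, which forces $x_k\in\operatorname{Fix}A$. Let $V$ be the intersection of these sets $V_{x_k}$. The point $\bar x$ is a convex combination of the corresponding points $s_{x_k}(\bar x)$. So (4.1) and (H1) give

$$\psi(x',\bar x)\le0\quad\text{for all }x'\in V.$$

On the other hand, $\psi(\bar x,y)<0$ for some $y\in A(\bar x)$. By (H2), some $x'\in V\cap[\bar x,y]$ satisfies $\psi(x',\bar x)>0$. This is a contradiction. ∎

In reflexive spaces, the usual truncation replaces compactness by coercivity.

**Corollary 4.1.** *Let $X$ be reflexive, let $U$ have property* (P), *and let $f:U\to X^*$ be quasimonotone and hemicontinuous. Let $K=\{x\in U:\|x\|\le R\}$ be nonempty, and let $A:K\to2^U$ satisfy (i)–(iii) of Definition 2.1. Assume that for each $x\in K$ there is $y_x\in A(x)$ with $\|y_x\|<R$, and that $\langle f(x),y_x-x\rangle\le0$ whenever $x\in A(x)$. Then (QVI) has a solution.*

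*Proof.* The points of norm less than $R$ are dense in $A(x)\cap K$. Hence the map $x\mapsto A(x)\cap K$ is regular, and Theorem 4.1 gives a solution $\bar x$ for it. Let $y\in A(\bar x)$. For small $t>0$ the point $(1-t)y_{\bar x}+ty$ lies in $A(\bar x)\cap K$, so

$$t\langle f(\bar x),y-\bar x\rangle\ge-(1-t)\langle f(\bar x),y_{\bar x}-\bar x\rangle\ge0.\qquad∎$$

**Corollary 4.2.** *Let each $U_i$ be polyhedral at all of its points; for example, let $U_i=X_i$. Let $K_i\subseteq U_i$ be nonempty, convex and weakly compact, and let $A=\prod_iA_i$ be regular.*

(a) *If $f_W$ is hemicontinuous on $U$ and is quasimonotone or densely pseudomonotone, then (WQVIP) has a solution.*

(b) *For every weighted quasimonotone convex game on $U$, (CNEP) has a solution.*

*Proof.* The cone $T(z)$ is the product of the corresponding cones of the factors, so $U$ is polyhedral at every point. Apply Lemma 2.1, Theorem 4.1 and Proposition 3.1. ∎

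**Remark 4.1.** Theorem 4.1 of [1] asks for open lower sections only at the points of a set $U^0$ which is segment-dense in $U$. As printed, this is not enough, because the constraint sets may miss $U^0$. Take $U=[0,1]^2$, $U^0=(0,1)^2$ and $f=(-1,0)$. Let $A(0)=[0,1]\times\{0\}$ and $A(x)=\{0\}$ for $x\ne0$. Then (QVI) has no solution. This is why (D) asks for density inside each constraint set.

## 5. NONEXISTENCE RESULTS AND CHARACTERIZATIONS

The obstruction can already be seen in $\mathbb R^3$.

**Example 5.1.** Let $U=K=\{(a,b,t):a^2\le b\le1,\ |t|\le1\}$, and consider the convex function

$$\varphi(a,b,t)=16\Big(\frac{a^2}b+\frac t4-\frac12\Big)_+^2-t,$$

where $a^2/b=0$ on the edge $a=b=0$. Put $f=\nabla\varphi$ off the edge and $f=(0,0,-1)$ on it. Then $f$ is a selection of the subdifferential of $\varphi$, so it is monotone. It is hemicontinuous, because $a^2/b\to0$ along each segment approaching the edge.

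Let $A(a,b,t)=\{(t_+,t_+^2)\}\times[-1,1]$. The last component of $f$ is $-1$ on the edge and is at least $1$ where $b=a^2>0$. So a solution with $t\le0$ would have $t=1$, and a solution with $t>0$ would have $t=-1$. Hence (QVI) has no solution.

We now isolate the structure behind this example.

**Definition 5.1.** A *moving segment* in $U$ is a map $A(x)=m(x)+[-u,u]\subseteq U$, $x\in U$, where $u\in X$ and $m:U\to X$ is weak-to-norm continuous with relatively compact range.

The closed convex hull of the values of a moving segment is compact. The map is regular on this hull and on every larger weakly compact convex subset of $U$.

**Definition 5.2.** Let $z\pm u\in U$, where $u=0$ is allowed. A *ladder at $(z,u)$* consists of sequences $v_k\in U-z$ and $\lambda_k\in X^*$ such that

(L1) $v_k\to0$, $\ \lambda_k(u)=0$, $\ \lambda_k(v_k)\ge1$ and $\lambda_k(v_{k+1})\ge1$;

(L2) $\sup_k\lambda_k(w)<\infty$ for all $w\in U-z$, and $\limsup_k\lambda_k(v_m)\le0$ for all $m$.

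The ladder is *strong* if $\limsup_k\lambda_k(w)\le0$ for all $w\in U-z$.

**Proposition 5.1.** *Suppose that $U$ has a ladder at $(z,u)$ with $u\ne0$. Then there is a moving segment $A$ in $U$, parallel to $u$, with the following properties.*

(a) *For some convex lower semicontinuous $\varphi:U\to\mathbb R$, no $x\in A(x)$ minimizes $\varphi$ on $A(x)$.*

(b) *For some quasimonotone hemicontinuous $f:U\to X^*$, (QVI) has no solution. If the ladder is strong, $f$ can be taken monotone.*

*Proof.* Let $z=0$. Divide $u$ and all $v_k$ by $2$, and multiply all $\lambda_k$ by $10$. Then $[v_k,v_{k+1}]+[-u,u]\subseteq U$, and $\lambda_k\ge5$ on this set. Choose $\mu\in X^*$ with $\mu(u)=1$. After discarding finitely many terms, we have $|\mu(v_k)|\le1/2$ for all $k\ge1$.

Define a continuous path $\sigma:[0,1]\to X$ by $\sigma(0)=0$, $\sigma(1/k)=v_k$ and affine interpolation. Put

$$J_s=\sigma(s)+[-u,u],\qquad\theta(x)=\min\{1,\mu(x)_+\},\qquad A(x)=J_{\theta(x)}.$$

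Then $A$ is a moving segment, and $|\mu|\le3/2$ on every $J_s$. Let $e_0=u$, and let $e_s=\sigma(s)-u$ for $s>0$. Since $\theta(e_0)=1$ and $\theta(e_s)=0$ for $s>0$,

$$\text{no }x\in U\text{ satisfies }x=e_{\theta(x)}. \tag{5.1}$$

It therefore suffices to make $e_s$ the only solution on $J_s$, for every $s$.

(a) The function $q=\sup_k\lambda_k$ is finite, convex and lower semicontinuous on $U$. It vanishes on $J_0$. For $s>0$ it is constant on $J_s$, with value at least $5$. Put

$$\varphi=\max\{-\mu,\ \mu+q-2\}.$$

Then $\varphi=-\mu$ on $J_0$, and $\varphi-\mu$ is constant on $J_s$ for $s>0$. So $e_s$ is the only minimizer of $\varphi$ on $J_s$.

(b) Put $h_k=\lambda_k+\mu/k-2$ and $q_N=\sup_{k\ge N}h_k$. Each $q_N$ is finite, convex and lower semicontinuous on $U$, hence hemicontinuous. Let

$$\Omega=\{x\in U:q_N(x)<0\text{ for some }N\}.$$

By (L2), $\Omega$ contains every $J_s$. If the ladder is strong, then $\Omega=U$. For $x\in\Omega$ define

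$$g(x)=-\mu+\sum_{k\ge1}h_k(x)_+\,(k\lambda_k+\mu).$$

On any segment of $U$, near a point of $\Omega$, only finitely many terms are nonzero. So $g$ is norm continuous there. Each term is monotone, because $k\lambda_k+\mu$ is a positive multiple of the linear part of $h_k$. Hence $g$ is monotone on $\Omega$. Moreover,

$$\langle g(x),u\rangle=-1+\sum_kh_k(x)_+.$$

This equals $-1$ on $J_0$. It is at least $1/2$ on $J_s$ for $s>0$, since $h_k\ge3/2$ on $J_s$ when $1/(k+1)\le s\le1/k$. Thus $e_s$ is the only solution of the variational inequality for $g$ on $J_s$. For a strong ladder, take $f=g$.

In general, put $\chi=\sum_{N\ge1}2^{-N}\min\{1,(-q_N)_+\}$. This function is hemicontinuous, and it is positive exactly on $\Omega$. Let $f=\chi g/(1+\|g\|)$ on $\Omega$, and $f=0$ on $U\setminus\Omega$. Since $\|f\|\le\chi$, the operator $f$ is hemicontinuous on all of $U$.

If $\langle f(x),y-x\rangle>0$, then $x\in\Omega$, and either $f(y)=0$ or $\langle g(y),y-x\rangle>0$. So $f$ is quasimonotone. On each $J_s$ it is a positive multiple of $g$, and (5.1) applies. ∎

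It remains to find a ladder on every set without property (P). We first treat sets without relative interior.

**Lemma 5.1.** *If $\operatorname{ri}U=\emptyset$, then $U$ has a ladder at some $(z,u)$ with $u\ne0$.*

*Proof.* It suffices to find $z\in U$, $w_k\in X$ and $\kappa_k\in X^*$, for $k\ge0$, such that

$$\begin{gathered}z\pm w_k\in U,\qquad w_k\to0,\qquad\kappa_k(w_k)=1,\\ \lim_k\kappa_k(w_m)=0\ \text{ for all }m,\qquad\sup_k\kappa_k(w)<\infty\ \text{ for all }w\in U-z.\end{gathered}\tag{5.2}$$

Indeed, put $u=w_0$, choose $\mu\in X^*$ with $\mu(u)=1$, and replace $\kappa_k$ by $\kappa_k-\kappa_k(u)\mu$ for $k\ge1$. The corrections tend to zero in norm. Pass to a subsequence along which $\kappa_k(w_k)\ge3/4$, $|\kappa_k(w_{k+1})|\le1/4$ and $|\kappa_{k+1}(w_k)|\le1/4$. Then $v_k=w_k$ and $\lambda_k=2(\kappa_k+\kappa_{k+1})$ form a ladder.

*Case 1: $T(z)$ is a linear subspace $E$ for some $z$.* Let $z=0$ and $D=\{x\in U\cap(-U):\|x\|\le1\}$. The gauge $p$ of $D$ is a norm on $E$, and $E\supseteq U$. If $p$ were bounded on the unit ball of $E$, the closed set $D$ would contain a ball of $\overline E$, contrary to $\operatorname{ri}U=\emptyset$. So there are $y_j\in D$ with $p(y_j)=1$ and $y_j\to0$.

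Let $E'\subseteq E$ be a finite-dimensional subspace. We claim that $y_j\notin\frac13D+E'$ for large $j$. Otherwise, along a subsequence, $y_j=d_j+e_j$ with $d_j\in\frac13D$, $e_j\in E'$ and $e_j\to e$. Then $d_j\to-e$, so $p(e)\le1/3$. Since $p$ is continuous on $E'$, we get $\limsup p(y_j)\le2/3$, a contradiction.

The set $\frac13D+E'$ is closed, convex and symmetric. For large $j$, separation therefore gives $\kappa\in X^*$ with $\kappa(y_j)=1$, $\kappa=0$ on $E'$ and $|\kappa|\le3p$ on $E$. Apply this inductively with $E'=\operatorname{span}\{w_0,\dots,w_{k-1}\}$, choosing the $w_k$ as a subsequence of $(y_j)$. This gives (5.2).

*Case 2: no $T(z)$ is a linear subspace.* Start from any $z_0\in U$. Given $z_k$ and $\kappa_0,\dots,\kappa_{k-1}$, choose $d_k\in T(z_k)$ with $-d_k\notin T(z_k)$. Scale it so that

$$z_k+2^{k+2}d_k\in U,\qquad\|d_k\|\le2^{-k},\qquad|\kappa_m(d_k)|\le2^{-k}\quad(m<k).$$

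Since $z_k-d_k/(k+1)\notin U$, separation gives $\kappa_k\in X^*$ with $\kappa_k(d_k)=-1$ and $\kappa_k\le1/(k+1)$ on $U-z_k$. Put $z_{k+1}=z_k+d_k$, and let $z=\lim z_k\in U$. For $y\in U$ we have

$$\kappa_k(y-z)=\kappa_k(y-z_k)-\sum_{m\ge k}\kappa_k(d_m)\le3.$$

Next, $z_{m+1}\pm d_m\in U$. Also, $z_{k+1}$ is a convex combination of $z_k$, with weight $1-2^{-k-2}$, and another point of $U$. The product of all these weights is at least $1/2$. Hence $z_k\pm d_m/2\in U$ for all $k>m$. It follows that $z\pm d_m/2\in U$, and that $|\kappa_k(d_m)|\le2/(k+1)$ for $k>m$. So (5.2) holds for the vectors $w_k=-d_k/2$ and the functionals $2\kappa_k$. ∎

The next lemma is a form of Mirkil's characterization of polyhedral cones [16]. We include a short proof.

**Lemma 5.2.** *Let $S\subseteq\mathbb R^d$ be a convex cone containing $0$, all of whose linear images are closed. Then $S$ is finitely generated.*

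*Proof.* We use induction on $d$; the case $d=0$ is trivial. For $y\in S\setminus\{0\}$, the image of $S$ in $\mathbb R^d/\mathbb Ry$ is finitely generated by induction. Hence so is $S+\mathbb Ry$. If $S$ contains a line, this finishes the proof.

Otherwise $S$ is closed and pointed, so it is generated by its extreme rays. The cone of feasible directions of $S$ at $y$ is $S+\mathbb Ry$. By Lemma 4.1, $S$ coincides with $S+\mathbb Ry$ near $y$. Thus each $y'\in S$ near $y$ satisfies $y'\pm\varepsilon y\in S$ for small $\varepsilon$, and it can span an extreme ray only if it is a multiple of $y$. The unit vectors of the extreme rays therefore have no accumulation point, so there are finitely many. ∎

**Lemma 5.3.** *Let $\operatorname{ri}U\ne\emptyset$ and $z\pm u\in U$. If $U$ is not polyhedral at $z$, then it has a strong ladder at $(z,u)$.*

*Proof.* Let $z=0$ and $T=T(0)$. By the Hahn–Banach theorem we may replace $X$ by the closed span of $U$, so that $U$ has interior points. We assume that there is no strong ladder at $(0,u)$, and prove in four steps that $U$ is polyhedral at $0$.

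(a) *For every continuous linear map $\pi:X\to\mathbb R^d$, the cone $\pi(T)$ is closed.*

We first note the following fact. If a convex cone $S\ni0$ in $\mathbb R^d$ omits a point $v$, then there are linear functionals $\kappa_k$ with $\kappa_k(v)>0$ such that, for each $y\in S$, $\kappa_k(y)\le0$ for all large $k$.

To see this, take a nonzero functional $\eta$ with $\eta\ge0$ on $S$ and $\eta(v)\le0$. If $\eta(v)<0$, as must happen when $d=1$, put $\kappa_k=-\eta$. Otherwise apply induction to $S\cap\ker\eta$ in $\ker\eta$. Extend the resulting functionals $\kappa_k'$ to $\mathbb R^d$, and put $\kappa_k=\kappa_k'-k\|\kappa_k'\|\eta$.

Now let $S=\pi(T)$, and suppose that $v\in\overline S\setminus S$. Since $\pm\pi(u)\in S$, we may discard finitely many terms so that $\kappa_k(\pi(u))=0$ for all $k$. Choose $v_k\in T$ with $\pi(v_k)$ so close to $v$ that $\kappa_{k-1}$ and $\kappa_k$ are both positive at $\pi(v_k)$. Small positive multiples of the $v_k$ and large positive multiples of the $\kappa_k\circ\pi$ form a strong ladder, a contradiction.

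(b) *Let $\eta\in X^*$ be nonnegative on $U$, and put $U_\eta=U\cap\ker\eta$. There is no weak\* null sequence $\nu_k\in X^*$ with $\inf_k\|\nu_k\|>0$ and $c_k:=\sup_{U_\eta}\nu_k\to0$.*

Suppose there is one. Since $\pm u\in U_\eta$, we have $|\nu_k(u)|\le c_k$. If $u\ne0$, subtract $\nu_k(u)\mu$ from $\nu_k$, where $\mu(u)=1$. After discarding finitely many terms and normalizing, the sequence is still weak\* null, and

$$\|\nu_k\|=1,\qquad\nu_k(u)=0,\qquad\nu_k(w)\le C_wc_k\quad(w\in U_\eta),$$

with constants $C_w$ independent of $k$.

Let $U$ contain the closed ball with center $e$ and radius $8r>0$. Multiply $\eta$ by a positive number so that $\eta(e)\le r/8$. Since $\eta\ge0$ on this ball, reflection in $e$ shows that $\eta\le r/4$ on it. Choose $b_k$ with $\|b_k\|\le2$ and $\nu_k(b_k)=1$. Pass to a subsequence with

$$c_k\le4^{-k},\qquad|\nu_k(e)|\le r/8,\qquad|\nu_{k+1}(b_k)|\le1/6.$$

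For $k\ge2$, the point $y_k=e+r(3b_{k-1}+b_k)$ lies in the ball. We have $\nu_k(y_k)\ge3r/8$ and $\nu_k(y_{k+1})\ge7r/8$. Therefore

$$v_k=2^{-k}y_k,\qquad\lambda_k=2^{k+4}r^{-1}(\nu_k-\eta)$$

satisfy (L1). If $w\in U$ and $\eta(w)>0$, then $\lambda_k(w)<0$ for large $k$. If $w\in U_\eta$, then $\lambda_k(w)\le16\,r^{-1}C_w2^{-k}$. So we have a strong ladder, a contradiction.

(c) *The cone $\mathcal N=\{\eta\in X^*:\eta\ge0\text{ on }U\}$ spans a finite-dimensional space.*

Otherwise take linearly independent $\eta_1,\eta_2,\ldots\in\mathcal N$ of norm one, and put $\eta=\sum_j2^{-j}\eta_j$. The closed subspace $M=\bigcap_j\ker\eta_j$ has infinite codimension and contains $U_\eta$. Theorem 2.1(c), applied to $X/M$, gives a weak\* null sequence of norm one functionals vanishing on $M$. This contradicts (b).

(d) *Conclusion.*

Choose a basis $\eta_1,\dots,\eta_d\in\mathcal N$ of the span of $\mathcal N$; the case $d=0$ is allowed. Put $\pi=(\eta_1,\dots,\eta_d)$, $L=\ker\pi$ and $\eta=\sum_j\eta_j$. Then $U_\eta=U\cap L$. Every continuous functional which is nonnegative on $T$ vanishes on $L$, so $L\subseteq\overline T$.

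We show that $L\subseteq T$. Suppose that $v\in L\setminus T$. Separating $v/k$ from $U\cap L$ in $L$ gives $\nu_k'\in L^*$ of norm one with $\sup_{U\cap L}\nu_k'\le\|v\|/k$. Let $\Pi$ be a bounded projection of $X$ onto $L$, and put $\nu_k=\nu_k'\circ\Pi$. By (b), this bounded sequence is not weak\* null. So it has a weak\* cluster point $\nu\ne0$.

We have $\nu\le0$ on $U_\eta$ and $\nu=\nu\circ\Pi$, so $\nu$ does not vanish on $L$. Since $L\subseteq\overline T$, the point $(0,1)$ lies in the closure of $(\eta,\nu)(T)$. It does not lie in $(\eta,\nu)(T)$, because $\nu\le0$ on $T\cap\ker\eta$. This contradicts (a).

Thus $L\subseteq T$. By (a) and Lemma 5.2, $\pi(T)$ is generated by finitely many vectors $\pi(d_j)$ with $d_j\in T$. Then $T=L+\operatorname{cone}\{d_j\}$, as required. ∎

We can now state the main result.

**Theorem 5.1.** *Let $U$ be a nonempty closed convex subset of a real Banach space. The following statements are equivalent.*

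(i) *$U$ is polyhedral at each of its non-extreme points.*

(ii) *(QEP) has a solution for every admissible $\psi:U\times U\to\mathbb R$ and every regular map on a nonempty weakly compact convex subset of $U$.*

(iii) *(QVI) has a solution for every quasimonotone hemicontinuous $f:U\to X^*$ and every regular map on a nonempty weakly compact convex subset of $U$.*

(iv) *For every convex lower semicontinuous $\varphi:U\to\mathbb R$ and every moving segment $A$ in $U$, some $x\in A(x)$ minimizes $\varphi$ on $A(x)$.*

*If $\operatorname{ri}U\ne\emptyset$, in particular if $U$ is finite-dimensional, they are also equivalent to*

(v) *(QVI) has a solution for every monotone hemicontinuous $f:U\to X^*$ and every moving segment in $U$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). By Lemma 2.1, (ii) implies (iii), (iv) and (v).

Suppose that (i) fails. If $\operatorname{ri}U=\emptyset$, Lemma 5.1 gives a ladder with $u\ne0$. If $\operatorname{ri}U\ne\emptyset$, take a non-extreme point $z$ at which $U$ is not polyhedral, and $u\ne0$ with $z\pm u\in U$. Lemma 5.3 then gives a strong ladder at $(z,u)$. By Proposition 5.1, statements (iii) and (iv) fail in both cases, and (v) fails in the second. ∎

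**Remark 5.1.** (a) If $\operatorname{ri}U\ne\emptyset$, property (P) is also the exact condition for hemicontinuous pseudomonotone and densely pseudomonotone operators. These classes lie between those in (v) and (iii).

(b) We do not know whether (v) fails for every $U$ with $\operatorname{ri}U=\emptyset$. Step (a) of Lemma 5.3 uses no interior points, so (v) fails whenever some finite-dimensional continuous linear image of $T(z)$ is not closed at a non-extreme point $z$. An example is $U=\{w\in L^2(0,1):0\le w\le1\}$, with $z=\frac12\mathbf 1_{(1/2,1)}$ and $\pi(w)=\big(\int_0^{1/2}tw(t)\,dt,\int_0^{1/2}w(t)\,dt\big)$.

Finally, we return to games whose data are defined only on the strategy sets. Here strict convexity no longer helps.

**Theorem 5.2.** *Let $n\ge2$. For each $i\in I$, let $K_i$ be a weakly compact convex subset of a Banach space with more than one point, and let $U=K=\prod_iK_i$. The following statements are equivalent.*

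(i) *Every $K_i$ is a polytope, that is, the convex hull of a finite set.*

(ii) *(WQVIP) has a solution whenever $f_W$ is quasimonotone and hemicontinuous on $K$ and $A=\prod_iA_i$ is regular.*

(iii) *Every weighted quasimonotone convex game on $K$ has a Pareto equilibrium for every regular $A=\prod_iA_i$.*

*If every $K_i$ has nonempty relative interior, "quasimonotone" may be replaced by "monotone" in (ii).*

*Proof.* Corollary 4.2 shows that (i) implies (ii) and (iii).

Suppose that $K_1$ is not a polytope. We claim that it fails to be polyhedral at some point. Assume the contrary. At an extreme point of $K_1$, the cone of feasible directions contains no line, so it is finitely generated. Thus $K_1$ is finite-dimensional. By Lemma 4.1, each point of $K_1$ has a neighborhood containing no other extreme point. By compactness there are finitely many extreme points, a contradiction.

By Lemma 5.1 or Lemma 5.3, $K_1$ has a ladder at some $(z_1,0)$, which can be taken strong if $\operatorname{ri}K_1\ne\emptyset$. Choose $z_2\pm u_2\in K_2$ with $u_2\ne0$, and any $z_i\in K_i$ for $i>2$. Placed in the first factor, this ladder becomes a ladder for $K$ at $(z,u)$, where $u=(0,u_2,0,\dots,0)$.

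Apply Proposition 5.1, keeping the notation of its proof and choosing $\mu$ to depend only on $x_2$. Each value of $A$ is the product of a fixed segment in $K_2$ and single points in the other factors. Part (b) of that proposition, with $\ell_i=1$ and $W_i=1$, disproves (ii). The operator is monotone if the ladder is strong.

To disprove (iii), note that $q$ depends only on $x_1$. Let $M=\max_K\mu$, and give the players the scalar costs

$$\phi_1(x)=\big(q(x_1)-1\big)\big(M-\mu(x_2)\big),\qquad\phi_2=-\phi_1,\qquad\phi_i=0\quad(i>2).$$

Each cost is hemicontinuous, and it is convex and lower semicontinuous in the player's own strategy. With unit weights, $\psi_W(x,y)=-\psi_W(y,x)$, so $\psi_W$ is monotone. On $J_0$ the cost $\phi_2$ decreases strictly in the direction $u$, and on $J_s$ with $s>0$ it increases strictly in that direction. An equilibrium $x$ would therefore satisfy $x=e_{\theta(x)}$, contrary to (5.1). ∎

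**Remark 5.2.** Corollary 4.2 allows arbitrary weakly compact convex strategy sets when the hypotheses on the data hold on the whole space. So the failure in Theorem 5.2 comes only from operators and games which cannot be extended to the whole space with these properties.
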